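\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\fl}[1]{\|#1\|_{\flat}}
\newcommand{\inj}[1]{\|#1\|_{\mathrm{inj}}}
\newcommand{\LP}{\operatorname{PowLP}_{q,\cG}}
\newcommand{\SOS}{\operatorname{PowSoS}_{q,\cG}}

\title{Constant-Factor Approximation of Forms of Even Degree $d\ge4$ by Fixed-Degree Moment Relaxations Takes $\exp(\Theta(n^d))$ Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
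A degree-$q$ moment LP bounds the maximum of a degree-$d$ form on the unit sphere of $\R^n$ using $M$ valid polynomial inequalities of degree at most $q$, chosen before the instance. For fixed $d$ and $q$, Ghosh showed that its powered-objective integrality gap on a random spherical harmonic is $\Omega(n^{(d-1)/2}/\sqrt{\log(nM)})$. This bound becomes trivial at $\log M=n^{d-1}$, and it does not cover semidefinite relaxations.

We determine how many inequalities a constant gap requires. Fix an even $d\ge4$ and a multiple $q$ of $2d$, and let $n^{d-1}\le s\le n^d$. For every prescribed family of at most $e^s$ inequalities, the gap on a random harmonic is with high probability
\[
\Omega\bigl((n^d/s)^{1/4}\bigr).
\]
It remains $\Omega((n^d/s)^{(d-2)/(2q)})$ when the full degree-$q$ sum-of-squares constraint is added. For both relaxations, $\exp(\Theta(n^d))$ inequalities are therefore necessary and sufficient for a constant gap. Linear programs with no degree restriction need only $\exp(O(n))$.

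We also construct product families showing that, for fixed $d$ and $q$, Ghosh's bound is optimal up to a constant when $\log M$ lies between a large multiple of $\log n$ and $n^{d/2}$. Between the two regimes our upper and lower bounds do not match.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $P$ be a real form of degree $d$ in $n$ variables. We study relaxations that certify upper bounds on
\[
\|P\|_\infty=\max_{|x|=1}|P(x)|.
\]
A moment relaxation can be strengthened by raising its degree $q$, or by imposing more valid inequalities at the same degree. The second method is complete on its own: if every nonnegative polynomial of degree at most $q$ is imposed, the relaxation is exact. We ask how many of these inequalities are needed to come within a constant factor.

A net of the space of instances, with one inequality for each point, gives an answer of size $\exp(O(n^d))$. Much better is possible for $d=2$, where $\exp(O(n))$ inequalities suffice. We show that no such saving exists for even $d\ge4$. The exponent $n^d$ survives auxiliary moments of any fixed degree, an arbitrary choice of inequalities on those moments, and positive semidefiniteness of the moment matrix.

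\subsection{Relaxations on the sphere: earlier bounds}

\paragraph{Prescribed moment LPs.}
We use the relaxation and the random model of Ghosh~\cite{Gho26}. For fixed $d$ and $q$, his Lemma~3.1 implies that every family of $M$ inequalities has gap
\begin{equation}\label{eq:ghosh}
\Omega\bigl(n^{(d-1)/2}/\sqrt{\log(nM)}\bigr)
\end{equation}
with high probability. His witness adds a single harmonic component to the uniform measure. In Section~3.6 he asks for the right dependence on the number of inequalities, and for positive-semidefinite witnesses. We address both questions for fixed $q$.

\paragraph{Sum-of-squares.}
The degree-$q$ sum-of-squares (SoS) relaxation approximates every form within $O_d((n/q)^{d/2-1})$~\cite{BGGLT17}. On random tensors it has gaps with exponents of $d/4$ type~\cite{BGL17,HKP17}. These exceed the semidefinite gap proved here, but they concern positivity on squares. We also impose a superexponential number of nonnegative polynomials that need not be sums of squares.

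\paragraph{Facets and extended formulations.}
The closest geometric analogue of~\eqref{eq:ghosh} is due to Aubrun and Szarek~\cite[Theorem~9]{AS17}. The separable states on $\mathbb C^m\otimes\mathbb C^m$ form a quartic moment body of dimension $m^4-1$. They show that a polytope approximating it within a constant has $\exp(\Omega(m^3/\log m))$ facets. Facet bounds do not apply directly to our problem, because projecting out auxiliary moments can create many facets.

Lower bounds for general extended formulations do allow auxiliary variables; see~\cite{Faw18,BCR19} and, for recent semidefinite results, \cite{GHR26,KL26}. For our problem, however, no bound of that kind can exceed $\exp(O(n))$. There is a net of $\exp(O(n))$ unit vectors $y$ on which every form of degree $q$ attains half of its maximum modulus. The convex hull of the points $\pm2y^{\otimes q}$ is then a constant-factor relaxation with $\exp(O(n))$ vertices. Any larger lower bound has to use the degree restriction.

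\subsection{The random model and the main theorem}

Let $d$ be even, let $2d\mid q$, and put $r=q/d$. A \emph{test} is a polynomial of degree at most $q$ that is nonnegative on the unit sphere. For a family $\cG$ of tests, consider the linear functionals $\cL$ on $\R[x]_{\le q}$ with
\begin{equation}\label{eq:feasible}
\cL(1)=1,\qquad \cL\bigl((|x|^2-1)f\bigr)=0\quad(\deg f\le q-2),\qquad \cL(g)\ge0\quad(g\in\cG).
\end{equation}
Set $\LP(P)=(\sup_\cL\cL(P^r))^{1/r}$. Define $\SOS(P)$ in the same way, with the extra condition $\cL(p^2)\ge0$ for all $p$ of degree at most $q/2$. Point evaluations are feasible, so
\[
\|P\|_\infty\le\SOS(P)\le\LP(P).
\]
The \emph{gap} of a relaxation is its value divided by $\|P\|_\infty$. A \emph{random harmonic} is a uniformly distributed unit vector, for the spherical $L^2$ norm, in the space of harmonic forms of degree $d$. Throughout, $c$, $C$ and all implicit constants are positive and depend only on $d$ and $q$.

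\begin{theorem}[Main theorem]\label{thm:main}
Fix an even $d\ge4$ and a positive multiple $q$ of $2d$. Let $n^{d-1}\le s\le n^d$, and fix a family $\cG$ of at most $e^s$ tests. With probability at least $1-Ce^{-n}$, a random harmonic $P$ satisfies
\[
\frac{\LP(P)}{\|P\|_\infty}\ge c\Bigl(\frac{n^d}{s}\Bigr)^{1/4},
\qquad
\frac{\SOS(P)}{\|P\|_\infty}\ge c\Bigl(\frac{n^d}{s}\Bigr)^{(d-2)/(2q)}.
\]
\end{theorem}

The second theorem limits how far any such lower bound can go.

\begin{theorem}[Product families]\label{thm:upper}
Fix an even $d\ge2$ and a positive multiple $q$ of $2d$. In each case below there is a family of at most $e^{Cs}$ tests whose LP gap on a random harmonic is, with probability at least $1-C/n$, at most
\begin{itemize}
\item[(a)] $Cn^{(d-1)/2}/\sqrt s$, if $\log n\le s\le n^{d/2}$;
\item[(b)] $C(n^d/s)^{(d-1)/(2d)}$, if $n\le s\le n^d$.
\end{itemize}
For $s=n^d$, the bound in (b) holds for every form of degree $d$.
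\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix an even $d\ge4$, a positive multiple $q$ of $2d$, and a sufficiently large constant $A$. For either relaxation, the least number of tests giving gap at most $A$ on a random harmonic with probability at least $1/2$ is $\exp(\Theta_A(n^d))$ as $n\to\infty$.
\end{corollary}

\subsection{Comparison with the earlier LP bound}

At $\log M=n^{d-1}$, the bound~\eqref{eq:ghosh} gives only a constant, whereas Theorem~\ref{thm:main} gives $\Omega(n^{1/4})$. Smaller families have this gap too, so for even $d\ge4$ we improve~\eqref{eq:ghosh} throughout $n^{d-3/2}\ll\log M\ll n^d$.

At the other end, Theorem~\ref{thm:upper}(a) shows that~\eqref{eq:ghosh} cannot be improved for $C\log n\le\log M\le n^{d/2}$. In particular, for fixed $q$ and a sufficiently large polynomial budget, the loss of $\sqrt{\log n}$ in \cite[Theorem~1.1]{Gho26} is necessary. For $d=2$, part (a) reaches a constant gap at $s=n$. The restriction $d\ge4$ in the main theorem is thus needed.

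\subsection{Proof overview}

Scale the coefficient tensor $X$ of the instance so that its $n\times n^{d-1}$ flattening has norm about $\rho$, the desired gap. We specify the witness by its formal moment generating series. For the LP this is
\[
\Psi_X(t)=\exp\Bigl(\tfrac32|t|^2+X(t)+\tfrac12|\nabla X(t)|^2\Bigr).
\]
The last two terms are the first two tree diagrams in $X$. Including the larger trees makes the moment matrix positive semidefinite. The diagrams, and their factorization along separators, are in the spirit of pseudo-calibration~\cite{BHK16,HKP17}.

Suppose that one test rejects the witness on a set $\cB$ of typical instances of probability at least $e^{-s}$. We show that some average of the witnesses over $\cB$ satisfies \emph{every} valid inequality, which is a contradiction. Averaging a witness over a large set of instances is also the strategy of Brown-Cohen and Raghavendra~\cite{BCR19}.

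An exponential tilt gives a distribution on $\cB$ with subgaussian fluctuations about a mean $U$ of small Frobenius norm. The fluctuations barely change the averaged witness. Since $U$ is small, only a low-dimensional space $H$ of directions carries large slices of $U$. On $H$ we complete a square and represent it by a hidden random vector. Conditionally on that vector, all remaining cumulants have small flattenings, so they belong to a true distribution.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:lower} proves the main lemma and both theorems. Appendix~\ref{app:tools} proves the two tensor lemmas of Section~\ref{sec:prelim}.

\section{Preliminaries on tensors and moment series}\label{sec:prelim}

\subsection{Flattenings and networks}

We call the indices of a tensor its \emph{legs}. A \emph{split} of the legs into inputs and outputs turns the tensor into a matrix, its \emph{flattening}, which we measure in operator norm. Every such norm is at most the Frobenius norm $\fro\cdot$. A split is \emph{proper} if both sides are nonempty, and $\fl T$ is the largest norm of a proper flattening of $T$.

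For symmetric $T$, write $\|T\|_{(j)}$ for the norm with $j$ inputs, and $T[e]$ for the contraction of one leg with a vector $e$. The injective norm $\inj T$ is the maximum of the associated multilinear form on unit vectors.

A \emph{network} is a loopless multigraph with a tensor at each vertex. Each leg is either contracted along an edge or left free, and the result is a tensor on the free legs. The next lemma is a version of a familiar estimate; compare~\cite{MS12}.

\begin{lemma}[Network bound]\label{lem:network}
Fix a split of the free legs of a network.
\begin{itemize}
\item[(a)] Orient the edges acyclically, and flatten each vertex with its free inputs and incoming edges as inputs. The norm of the flattened network is at most the product of the norms of these flattenings.
\item[(b)] Suppose that the split is proper, and that there is a spanning tree each of whose leaves has a free leg. Then some acyclic orientation splits every vertex properly.
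\end{itemize}
\end{lemma}

\subsection{Positive series}

We write formal series in $t\in\R^n$ as $F(t)=\sum_m\ip{F_m}{t^{\otimes m}}/m!$ with $F_m$ symmetric, and we discard all terms of degree above $q$. In particular, a symmetric tensor $X$ of order $d$ defines the form $X(t)=\ip X{t^{\otimes d}}/d!$. Put
\[
\fro F=\max_{0\le m\le q}\fro{F_m},\qquad \fl F=\max_{2\le m\le q}\fl{F_m}.
\]
A series $\Psi$ acts on $\R[x]_{\le q}$ by $\ip\Psi f=(f(\nabla)\Psi)(0)$. Call $\Psi$ \emph{positive} if $\ip\Psi f\ge0$ whenever $f\ge0$ on $\R^n$.

The moment series $\E e^{\ip tz}$ of a random vector with finite $q$th moments is positive. Positive series form a closed convex cone. They are also closed under products: to compute $\ip{\Psi\Psi'}f$, apply $\Psi'$ to $f(x+y)$ in $y$, and then apply $\Psi$ to the resulting nonnegative polynomial in $x$.

\begin{lemma}[Small cumulants]\label{lem:cumulants}
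There is $\epsilon_0>0$, depending only on $q$, such that
\begin{itemize}
\item[(a)] $\exp(\frac12|t|^2+F)$ is positive if $\fl F\le\epsilon_0$;
\item[(b)] $\exp(\frac12|t|^2)(1+F)$ is positive if $\fro F\le\epsilon_0$.
\end{itemize}
\end{lemma}

The proof fits cumulants by a polynomial perturbation of a Gaussian, as in the classical Cornish--Fisher expansion. We use the lemma as a tool and claim no priority for it.

\subsection{Gaussian tensors}

Let $V$ be the space of real symmetric trace-free tensors of order $d$. It has dimension $h=\Theta(n^d)$. Let $G$ be a standard Gaussian in $V$, with law $\gamma$. The Frobenius and spherical inner products on $V$ are proportional \cite[Lemma~2.1]{Gho26}. Hence $G(x)$ is a positive multiple of a random harmonic and has the same gaps.

The tensor $G$ is the orthogonal projection of a tensor $Z$ with independent standard Gaussian entries. For any seminorm $N\le\fro\cdot$, Jensen's inequality and Gaussian concentration give
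\begin{equation}\label{eq:conc}
\Pr\bigl[N(G)>\E N(Z)+u\bigr]\le e^{-u^2/2}.
\end{equation}
We use two standard estimates (see~\cite{Ver18}). An $a\times b$ Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. By a net argument, a Gaussian tensor with sides at most $k$ has expected injective norm at most $C\sqrt k$. Also, $\fro G^2\ge h/4$ except with probability $e^{-ch}$.

For $d\ge4$, it follows that with probability at least $1-Ce^{-n}$,
\begin{equation}\label{eq:good}
\begin{gathered}
\|G\|_{(1)}\le3n^{(d-1)/2},\qquad \|G\|_{(j)}\le3n^{(d-2)/2}\quad(2\le j\le d-2),\\
\fro G^2\ge h/4,\qquad\|G\|_\infty\le C\sqrt n.
\end{gathered}
\end{equation}
We call $G$ \emph{good} if~\eqref{eq:good} holds.

\begin{lemma}[A subgaussian tilt]\label{lem:tilt}
If $\cB\subseteq V$ has $\gamma(\cB)\ge e^{-s}$, there is a random tensor $G'$ with values in $\cB$ such that
\[
\fro{\E G'}^2\le8s,\qquad \E e^{\ip w{G'-\E G'}}\le e^{\fro w^2}\quad(w\in V).
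\]
\end{lemma}

\begin{proof}
The function $\varphi(w)=\log\int_\cB e^{\ip wG}\,d\gamma$ is smooth and at most $\fro w^2/2$. So $\varphi(w)-\fro w^2$ attains its maximum at some $w_*$. Comparison with $w=0$ gives $\fro{w_*}^2\le2s$.

Give $G'$ the density proportional to $1_\cB\,e^{\ip{w_*}G}$ with respect to $\gamma$. Its mean is $\nabla\varphi(w_*)=2w_*$. Maximality gives $\varphi(w_*+w)-\varphi(w_*)\le2\ip{w_*}w+\fro w^2$, which is the second assertion.
\end{proof}

\section{Lower bounds for large families of tests}\label{sec:lower}

Until Section~\ref{sec:upper}, assume $d\ge4$. Put $v_*=\lfloor(q-2)/(d-2)\rfloor\ge2$ and fix $v\in\{2,v_*\}$. The first choice gives the LP bound and the second gives the semidefinite bound. Let $\epsilon>0$ be sufficiently small in terms of $d$ and $q$. Choose $\rho$, and define $\tau$ and $\theta$, by
\begin{equation}\label{eq:params}
\rho\ge1,\qquad\rho^v\le\epsilon\sqrt n,\qquad\tau=\rho/\sqrt n,\qquad\theta=\rho/(3n^{(d-1)/2}).
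\end{equation}
Thus $\tau\le\tau\rho^{v-1}\le\epsilon$. Consider the compact convex set
\[
\cK=\{X\in V:\ \|X\|_{(1)}\le\rho,\ \ \|X\|_{(j)}\le\tau\text{ for }2\le j\le d-2\}.
\]
Every $X\in\cK$ has $\fl X\le\rho$ and $\fro X\le\rho\sqrt n$. If $G$ is good, then $\theta G\in\cK$ and $\fro{\theta G}^2\ge c\rho^2n$.

A \emph{tree on $[m]$} has $m$ leaves, labelled by $[m]$. Its other vertices, called \emph{nodes}, are unlabelled and have degree $d$. A tree with $j$ nodes has $j(d-2)+2$ leaves, so every tree with at most $q$ leaves has at most $v_*$ nodes. Placing $X$ at each node of $T$ gives a network $X_T$ whose free legs are the leaves. By Lemma~\ref{lem:network}, $\fl{X_T}\le\rho^j$ for $X\in\cK$.

Let $K_X$ be the series whose $m$th coefficient tensor is the sum of $X_T$ over the trees on $[m]$ with between $1$ and $v$ nodes. There are $\frac12\binom{2d-2}{d-1}$ trees with two nodes, so
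\[
K_X(t)=X(t)+\tfrac12|\nabla X(t)|^2+(\text{trees with $3,\dots,v$ nodes}).
\]
Our witness is
\[
\Psi_X=\exp\bigl(\tfrac32|t|^2+K_X\bigr).
\]

\subsection{The main lemma}

\begin{lemma}[One inequality rarely rejects the witness]\label{lem:main}
Assume~\eqref{eq:params}, and let $0<s\le\epsilon^2n^d/\rho^{2v}$. If $g\in\R[x]_{\le q}$ is nonnegative on $\R^n$, then
\[
\Pr\bigl[G\text{ is good and }\ip{\Psi_{\theta G}}g<0\bigr]\le e^{-s}.
\]
\end{lemma}

The proof, in Section~\ref{sec:proof}, combines Lemmas~\ref{lem:small} and~\ref{lem:average}. Lemmas~\ref{lem:objective} and~\ref{lem:psd} then supply the objective value and the semidefinite constraint.

\subsection{Positivity for tensors of small Frobenius norm}

Given a proper split of the leaves of a tree, call an edge \emph{separating} if all inputs lie on one side of it and all outputs on the other. An edge incident to a leaf may be separating.

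\begin{lemma}[Flattenings of a tree]\label{lem:tree}
Consider a tree with $1\le j\le v$ nodes. Suppose each node carries a tensor whose proper flattenings have norm at most $\rho$, and at most $\tau$ when both sides have two or more legs. If a proper split has no separating edge, its flattening has norm at most $\tau\rho^{j-1}\le\epsilon$.
\end{lemma}

\begin{proof}
Root the tree at an input leaf. The edge at the root is not separating, so the top node has both inputs and outputs below it. Let $w$ be a lowest node with this property. Each branch below $w$ contains only inputs or only outputs. Say there are $a\ge1$ of the first kind and $b\ge1$ of the second, where $a+b=d-1\ge3$. Direct the edges of the first kind into $w$ and those of the second kind out of $w$.

If all leaves not below $w$ are inputs, then $b\ge2$, since otherwise the edge to the only output branch would be separating. In this case direct the parent edge into $w$. If those leaves are of both kinds, direct the parent edge into $w$ when $a=1$, and out of $w$ when $a\ge2$.

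In every case $w$ has at least two incoming and two outgoing legs. Each branch at $w$, with its edge to $w$ regarded as a free leg, is split properly. Orient the branches by Lemma~\ref{lem:network}(b), and apply part (a).
\end{proof}

\begin{lemma}[Completing the square]\label{lem:small}
If $U\in\cK$ and $\tau\rho^{v-2}\fro U\le\epsilon$, then $\exp(|t|^2+K_U)$ is positive.
\end{lemma}

\begin{proof}
Put $\eta=\sqrt\epsilon$. View $U$ as an $n\times n^{d-1}$ matrix, and let $H$ be the span of its left singular vectors with singular value above $\eta$. Let $\Pi$ be the orthogonal projection onto $H$, and put $\Pi^\perp=I-\Pi$. Then
\begin{equation}\label{eq:heavy}
\|\Pi^\perp U\|_{\mathrm{op}}\le\eta,\qquad\tau\sqrt{\dim H}\le\tau\fro U/\eta\le\eta.
\end{equation}
Expanding the square shows that
\begin{equation}\label{eq:square}
|t|^2+K_U=\tfrac12\bigl|\Pi(t+\nabla U(t))\bigr|^2+\tfrac12|\Pi^\perp t|^2+\tfrac12|t|^2+R_1+R_2,
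\end{equation}
where
\[
R_1=U(t)-\ip{\Pi t}{\nabla U(t)},\qquad
R_2=\tfrac12|\Pi^\perp\nabla U(t)|^2+(\text{trees with $3,\dots,v$ nodes}).
\]
For a unit vector $e$, the tensor $U[e]$, viewed as an $n\times n^{d-2}$ matrix, has norm at most $\|U\|_{(2)}\le\tau$. So for any matrix $B$ with $n$ rows,
\begin{equation}\label{eq:twolegs}
\fro{B^\top U[e]}\le\tau\fro B.
\end{equation}

\emph{Step 1: $\fl{R_1}\le C\eta$.}
Decompose $U$ into blocks by applying $\Pi$ or $\Pi^\perp$ to each leg. A block with $i$ legs in $H$ enters $R_1$ with coefficient $1-i$. Thus blocks with $i=1$ cancel.

Consider a proper flattening of any other block. If both sides have at least two legs, its norm is at most $\tau\le\eta$. If one side is a single leg in $H^\perp$, its norm is at most $\eta$ by~\eqref{eq:heavy}. If one side is a single leg in $H$, then a second leg lies in $H$. Now~\eqref{eq:twolegs} with $B=\Pi$ bounds the norm by $\tau\sqrt{\dim H}\le\eta$.

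\emph{Step 2: $\fl{R_2}\le C\epsilon$.}
Each coefficient of $R_2$ is a sum of boundedly many trees with between $2$ and $v$ nodes. Those with two nodes carry $\Pi^\perp$ on their central edge. Projections do not increase flattening norms, so Lemma~\ref{lem:tree} handles every split with no separating edge.

Otherwise, cut the separating edge. Each side is a linear map from that edge to its leaves, and the flattening norm is at most the product of the two operator norms. Suppose one side has at least two nodes. Its first node together with one adjacent node has norm at most $\tau\fro U$, by~\eqref{eq:twolegs} with $B=U$ or $B=\Pi^\perp U$. Every other node contributes at most $\rho$. The total is at most $\tau\fro U\rho^{v-2}\le\epsilon$. If neither side has two nodes, we have cut the central edge of a two-node tree, and the norm is at most $\|\Pi^\perp U\|_{\mathrm{op}}^2\le\epsilon$.

\emph{Step 3: the hidden vector.}
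Gauss--Hermite quadrature gives a finitely supported distribution on $\R$ whose first $q$ moments are those of a standard Gaussian. Let $\ell\in H$ have independent coordinates with this distribution in an orthonormal basis. Then $|\ell|\le C\sqrt{\dim H}$ always. Since $t+\nabla U(t)$ has no constant term, through degree $q$ we have
\[
\exp\Bigl(\tfrac12\bigl|\Pi(t+\nabla U(t))\bigr|^2\Bigr)=\E_\ell\exp\bigl(\ip\ell t+\ip\ell{\nabla U(t)}\bigr).
\]
The coefficient tensor of $\ip\ell{\nabla U(t)}$ is $U[\ell]$, of order $d-1\ge3$. Given a proper split of it, place the leg contracted with $\ell$ on the smaller side. The resulting split of $U$ has at least two legs on each side. Hence $\fl{U[\ell]}\le\tau|\ell|\le C\eta$.

By~\eqref{eq:square}, the series in the lemma equals
\[
\E_\ell\Bigl[e^{\ip\ell t+|\Pi^\perp t|^2/2}\cdot\exp\bigl(\tfrac12|t|^2+R_1+R_2+\ip\ell{\nabla U(t)}\bigr)\Bigr].
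\]
The first factor is the moment series of a Gaussian vector. The second is positive by Lemma~\ref{lem:cumulants}(a) when $\epsilon$ is small. Products and averages preserve positivity.
\end{proof}

\subsection{Averaging the witness}

\begin{lemma}[Subgaussian fluctuations]\label{lem:average}
Let $X$ be a random element of $\cK$ with mean $U$, and put $W=X-U$. Suppose that $\E e^{\ip wW}\le e^{\theta^2\fro w^2}$ for all $w\in V$. Then
\[
\fro{\E\exp(K_X-K_U)-1}\le C\epsilon.
\]
\end{lemma}

\begin{proof}
By convexity $U\in\cK$, so $\fro W\le2\rho\sqrt n$. For $k\le q$ the hypothesis gives $\E|\ip wW|^k\le C(\theta\fro w)^k$. Let $W'$ be an independent copy of $W$. Conditioning on $W'$ and using $d\ge4$, we get
\begin{equation}\label{eq:overlap}
\fro{\E W^{\otimes k}}^2=\E\ip W{W'}^k\le C(\theta\rho\sqrt n)^k\le C\tau^{2k}.
\end{equation}

Substitute $X=U+W$ at every node. Each coefficient of $\exp(K_X-K_U)-1$ becomes a sum of boundedly many forests, with at most $q$ nodes in total. Every component of such a forest has at least one node carrying $W$.

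Consider a component with $j\le v$ nodes, of which $i\ge1$ carry $W$. Root it at a $W$-node. Starting from $W^{\otimes i}$, build the component by attaching nodes in order from the root. Attaching a $U$-node applies a map $\R^n\to(\R^n)^{\otimes(d-1)}$ of norm at most $\rho$ to one leg. Attaching a $W$-node contracts two legs already present, which is a map of norm $\sqrt n$. The component is therefore the image of $W^{\otimes i}$ under a deterministic linear map of norm at most $\rho^{j-i}n^{(i-1)/2}$, with respect to Frobenius norms.

Take the tensor product of these maps over the components, and use~\eqref{eq:overlap}. The expectation of the forest has Frobenius norm at most
\[
C\prod_{\text{components}}\rho^{j-i}n^{(i-1)/2}\tau^i=C\prod_{\text{components}}\frac{\rho^j}{\sqrt n}\le C\epsilon.\qedhere
\]
\end{proof}

\subsection{The powered objective and the moment matrix}

\begin{lemma}[Normalization and objective]\label{lem:objective}
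If $G$ is good and $X=\theta G$, then
\[
cn^{q/2}\le\ip{\Psi_X}{|x|^q}\le Cn^{q/2},\qquad\ip{\Psi_X}{X(x)^r}\ge c(\rho^2n)^r.
\]
\end{lemma}

\begin{proof}
By the moment--cumulant formula, the $q$th coefficient of $\Psi_X$ is a sum over partitions of $[q]$. A block of size two carries $3I$, and a larger block carries a sum of trees. We expand these sums. Recall that a tree with $j$ nodes has more than $2j$ leaves, and that contracting two legs of one copy of $X$ gives zero.

For $|x|^q$, the partitions into pairs contribute $3^{q/2}\E|\xi|^q=\Theta(n^{q/2})$, where $\xi$ is a standard Gaussian vector. Any other term has $J\ge1$ nodes in total and at most $q/2-J$ pairs. Contracting it with $I^{\otimes q/2}$ leaves at most $q/2-J$ closed cycles, each worth $n$, and a complete contraction of $J$ copies of $X$. That contraction vanishes if it has a loop. Otherwise it is at most $\fro X^J$ in absolute value, by Lemma~\ref{lem:network}(a). The term is thus $O(n^{q/2}\tau^J)$, and the first assertion follows from $\tau\le\epsilon$.

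For $(d!\,X(x))^r$, we contract instead with $r$ further copies of $X$, which we call objective vertices. Each term factors over connected components. A component with one objective vertex vanishes unless its $d$ legs form a single block, and then it equals $\fro X^2$.

In a nonzero component with $j\ge2$ objective vertices, every block meets at least two of them. Order the objective vertices, and insert each block strictly between the first and the last one that it meets. This order splits every block properly. The blocks contain at most $jd/(d-2)\le2j$ nodes, so Lemma~\ref{lem:network}(a) bounds the component by
\[
C(\rho\sqrt n)^j\rho^{2j}\le C(\tau\fro X^2)^j.
\]
Hence $\ip{\Psi_X}{X(x)^r}=(1+O(\tau^2))(\fro X^2/d!)^r$, and $\fro X^2\ge c\rho^2n$.
\end{proof}

\begin{lemma}[Positive semidefiniteness]\label{lem:psd}
If $v=v_*$ and $X\in\cK$, then $\ip{\Psi_X}{p^2}\ge0$ for every $p$ of degree at most $q/2$.
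\end{lemma}

\begin{proof}
Put $F=\frac12|t|^2+K_X$. For $2\le m\le q$, the tensor $F_m$ is the sum over \emph{all} trees on $[m]$, if we regard $F_2=I$ as the tree with no nodes.

Split $[a+b]$ into its first $a\ge1$ and last $b\ge1$ elements, where $a,b\le q/2$. A tree has at most one separating edge. Cutting that edge gives a bijection between the trees that have one and the pairs of trees with $a+1$ and $b+1$ leaves. So $F_{a+b}$ is the contraction of $F_{a+1}$ with $F_{b+1}$ along one leg, plus a remainder $R_{ab}$. By Lemma~\ref{lem:tree}, $R_{ab}$ has norm at most $C\epsilon$ as an $n^a\times n^b$ matrix.

Put $R(t,u)=\sum_{a,b\ge1}\ip{t^{\otimes a}}{R_{ab}u^{\otimes b}}/(a!\,b!)$. Discarding terms of degree above $q/2$ in $t$ or in $u$, we obtain
\begin{equation}\label{eq:kernel}
\Psi_X(t+u)=\Psi_X(t)\Psi_X(u)\cdot e^{\ip{\nabla F(t)}{\nabla F(u)}}\cdot e^{2\ip tu+R(t,u)}.
\end{equation}
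Call a sum of products $f(t)f(u)$ a Gram kernel. Gram kernels are closed under products, and the first two factors in~\eqref{eq:kernel} are Gram kernels.

The third factor has the form $\sum_{a,b\le q/2}\ip{t^{\otimes a}}{M_{ab}u^{\otimes b}}$. Here $M_{ab}$ is $\delta_{ab}(2^a/a!)I$ plus a bounded linear combination of tensor products of identities and at least one remainder. Thus $M$ is within $C\epsilon$, in operator norm, of a diagonal matrix with entries at least $c$. The factor is symmetric in $t$ and $u$, so we may replace $M$ by its symmetric part, which is positive definite for small $\epsilon$.

It follows that $\Psi_X(t+u)$ is a Gram kernel. The lemma follows because $\ip{\Psi_X}{p^2}=p(\nabla_t)p(\nabla_u)\Psi_X(t+u)|_{t=u=0}$.
\end{proof}

\subsection{Proof of the main lemma and main theorem}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\cB$ be the event in the lemma, and suppose that $\gamma(\cB)>e^{-s}$. Take $G'$ from Lemma~\ref{lem:tilt}, and put $X=\theta G'$ and $U=\E X$. Both lie in $\cK$, and
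\[
(\tau\rho^{v-2}\fro U)^2\le\frac{\rho^{2v-2}}n\cdot8\theta^2s\le\frac{\rho^{2v}s}{n^d}\le\epsilon^2.
\]
Now factor the averaged witness:
\[
\E\Psi_X=\exp(|t|^2+K_U)\cdot\Bigl(e^{|t|^2/2}\,\E\exp(K_X-K_U)\Bigr).
\]
The first factor is positive by Lemma~\ref{lem:small}. The second is positive by Lemmas~\ref{lem:average} and~\ref{lem:cumulants}(b). So $\E\ip{\Psi_X}g\ge0$. But $G'\in\cB$ means that $\ip{\Psi_X}g<0$ always, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $v\in\{2,v_*\}$, put
\[
\rho=\bigl(\epsilon^2n^d/(2s)\bigr)^{1/(2v)}.
\]
We show that the corresponding gap is at least $c\rho$. Gaps are at least one, so we may assume $\rho\ge1$. Then~\eqref{eq:params} holds, since $s\ge n^{d-1}$.

For $f\in\R[x]_{\le q}$ with homogeneous parts $f_j$, let $\widetilde f=\sum_{j\text{ even}}|x|^{q-j}f_j$. This is the form of degree $q$ that equals $(f(x)+f(-x))/2$ on the sphere. If $g$ is a test, then $\widetilde g\ge0$ on $\R^n$. Apply Lemma~\ref{lem:main}, with $2s$ in place of $s$, to each $\widetilde g$. Except with probability $Ce^{-n}+e^se^{-2s}$, the tensor $G$ is good and $X=\theta G$ satisfies $\ip{\Psi_X}{\widetilde g}\ge0$ for all $g\in\cG$.

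On this event define
\[
\cL(f)=\ip{\Psi_X}{\widetilde f}\big/\ip{\Psi_X}{|x|^q}.
\]
The denominator is positive by Lemma~\ref{lem:objective}. Moreover $\widetilde1=|x|^q$, and $\widetilde f=0$ whenever $f$ vanishes on the sphere. So $\cL$ satisfies~\eqref{eq:feasible}.

If $\deg p\le q/2$, homogenize the even and odd parts of $p$ to forms $p_0$ and $p_1$ of degrees $q/2$ and $q/2-1$. Then $\widetilde{p^2}=p_0^2+\sum_i(x_ip_1)^2$. For $v=v_*$, Lemma~\ref{lem:psd} therefore gives $\cL(p^2)\ge0$.

Finally, Lemma~\ref{lem:objective} and~\eqref{eq:good} give
\[
\cL(X(x)^r)^{1/r}\ge c\rho^2n^{1-d/2},\qquad\|X\|_\infty\le C\theta\sqrt n\le C\rho n^{1-d/2}.
\]
The ratio is at least $c\rho$. Taking $v=2$ proves the LP bound. Taking $v=v_*$ proves the semidefinite bound, since $1/(2v_*)\ge(d-2)/(2q)$.
\end{proof}

\subsection{Product families and upper bounds}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
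Let $\cG_0$ be a family of nonnegative forms of degree $d$, and let $\cG$ consist of its $r$-fold products. Suppose that both forms $A_\pm=\frac12(\lambda|x|^d\pm G(x))$ lie in the cone generated by $\cG_0$. Then
\[
\lambda^r|x|^q-G(x)^r=2\sum_{j\text{ odd}}\binom rjA_+^{r-j}A_-^j
\]
lies in the cone generated by $\cG$, so $\LP(G)\le\lambda$.

Summing over fibres and polarizing gives $\fro G\le n^{(d-1)/2}\inj G\le Cn^{(d-1)/2}\|G\|_\infty$. Hence $\|G\|_\infty\ge c\sqrt n$ except with probability $e^{-ch}$, and the gap is then at most $C\lambda/\sqrt n$. It remains to choose $\cG_0$ of size at most $e^{Cs}$.

\emph{Part (a).}
We first recall a consequence of Krivine's rounding method~\cite{Kri79}. Let $B$ be symmetric with zero diagonal and $\|B\|_{\mathrm{op}}\le1/2$. Put $\Sigma=I+\sin[\pi B/2]$, with the sine taken entrywise. The operator norm is submultiplicative for entrywise products, so $\|\Sigma-I\|_{\mathrm{op}}\le\sinh(\pi/4)<1$. The sign vector $\sigma$ of a Gaussian with covariance $\Sigma$ satisfies $\E\sigma_i\sigma_j=\frac2\pi\arcsin\Sigma_{ij}$. Thus $\E\sigma\sigma^\top=I+B$.

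Now let $B$ be any symmetric matrix with $\|B\|_{\mathrm{op}}\le\beta$, and let $D$ be its diagonal. Write $5\beta I+B=(4\beta I+B-D)+(\beta I+D)$. Since $\|B-D\|_{\mathrm{op}}\le2\beta$, this is a nonnegative combination of matrices $\sigma\sigma^\top$, where $\sigma$ has entries in $\{0,\pm1\}$.

Put $k=\lceil s\rceil$ and $z=x^{\otimes d/2}$. Partition the coordinates of $z$ into $m\le2n^{d/2}/k$ parts of size at most $k$. Let $\cG_0$ consist of the squares $\ip\sigma z^2$, where $\sigma$ has entries in $\{0,\pm1\}$ and is supported on at most two parts. Its size is at most $m^29^k\le e^{Cs}$.

Write $d!\,G(x)=\sum_{I,J}z_I^\top G_{IJ}z_J$, where $I$ and $J$ range over the parts. By~\eqref{eq:conc} and a union bound, with probability at least $1-1/n$ every $G_{IJ}$ has norm at most $\beta=C\sqrt k$. Then each form $5\beta(|z_I|^2+|z_J|^2)\pm z_I^\top G_{IJ}z_J$ lies in the cone generated by $\cG_0$. Summing over $I$ and $J$ gives $\lambda\le10\beta m\le Cn^{d/2}/\sqrt s$.

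\emph{Part (b).}
Put $k=\lceil s^{1/d}\rceil$, and partition $[n]$ into $m=\lceil n/k\rceil$ parts of size at most $k$. For a tuple $I=(I_1,\dots,I_d)$ of parts, set
\[
w_I(x)=\tfrac12\Bigl(\prod_{j\le d/2}|x_{I_j}|^2+\prod_{j>d/2}|x_{I_j}|^2\Bigr)\ge\prod_{j\le d}|x_{I_j}|.
\]
Note that $\sum_Iw_I=m^{d/2}|x|^d$. In the injective norm on $\R^{I_1}\otimes\dots\otimes\R^{I_d}$, the unit ball has a $1/2$-net of size at most $5^{k^d}$. The convex hull of this net contains the ball of radius $1/2$. Let $\cG_0$ consist of the nonnegative forms $w_I(x)-\ip S{x_{I_1}\otimes\dots\otimes x_{I_d}}$, for every $I$ and every $S$ in its net. Its size is at most $m^d5^{k^d}\le e^{Cs}$.

Since $k\ge n^{1/d}$, \eqref{eq:conc} shows that with probability at least $1-1/n$ every block of $G$ has injective norm at most $\beta=C\sqrt k$. Summing over the blocks gives $\lambda\le2\beta m^{d/2}$, and so the gap is at most $C(n/k)^{(d-1)/2}$.

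If $s=n^d$, there is one block. For an arbitrary symmetric tensor $G$ we may then take $\beta=\inj G\le C\|G\|_\infty$.
\end{proof}

Corollary~\ref{cor:threshold} follows from Theorem~\ref{thm:main}, with $s$ a small multiple of $n^d$, and from Theorem~\ref{thm:upper}(b) with $s=n^d$.

\subsection{Future directions}

\paragraph{Intermediate numbers of tests.}
For even $d\ge4$ and $n^{d-1}\le\log M\le n^d$, we have bounded the best LP gap between the powers $1/4$ and $(d-1)/(2d)$ of $n^d/\log M$. We have not determined the exponent, nor the best gap for $n^{d/2}\ll\log M<n^{d-1}$. We also do not know whether the exponent in the semidefinite bound must decrease with $q$.

\paragraph{Growing degree.}
Our constants depend on $q$, so we do not settle the dependence on $q$ in \cite[Theorem~1.1]{Gho26}. At degree proportional to $n$, sum-of-squares has constant gap with no extra tests~\cite{BGGLT17}. It would be interesting to find the degree at which $\exp(n^{d-\Omega(1)})$ tests first suffice.

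\appendix
\section{Proofs of the tensor lemmas}\label{app:tools}

\subsection{The network bound}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
For (a), process the vertices in an order compatible with the orientation. Each vertex acts by its flattening on its input legs, and by the identity on all other open legs. The flattened network is the composition of these operators.

For (b), take the path in the spanning tree from a vertex with a free input to a vertex with a free output, and orient it in that direction. The path may be a single vertex. Every vertex on it now has an input and an output.

While the covered subtree is not the whole spanning tree, take the path from it to an uncovered leaf. Orient this path towards the leaf if the leaf has a free output, and away from the leaf otherwise. Each newly covered vertex again has an input and an output.

An oriented tree is acyclic, so some linear order of the vertices is compatible with the result. Orient the remaining edges by that order.
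\end{proof}

\subsection{Realizing small cumulants}

\begin{proof}[Proof of Lemma~\ref{lem:cumulants}]
For (a), the constant and linear terms of $F$ contribute a positive factor, so assume that they vanish. Let $\xi$ be a standard Gaussian vector in $\R^n$, and let $\mathrm{He}_j(\xi)$ be its Hermite tensor of order $j$, that is, the Wick-ordered version of $\xi^{\otimes j}$. For symmetric tensors $A=(A_2,\dots,A_q)$, define the centered random vector
\[
z=\xi+\sum_{m=2}^q\frac1{m!}A_m\,\mathrm{He}_{m-1}(\xi),
\]
where $A_m$ acts as an $n\times n^{m-1}$ matrix.

We use the diagram formula~\cite{PT11}. The joint cumulant of Wick products of Gaussians is the sum, over connected pairings of their factors with no pair inside one product, of the product of the covariances. Apply it to the $j$th cumulant tensor of $z$, for $2\le j\le q$, choosing one summand of $z$ in each of the $j$ slots. There are three kinds of terms.
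\begin{itemize}
\item If every slot contains $\xi$, connectedness forces $j=2$, and the term is $I$.
\item If exactly one slot contains some $A_m$, then $m=j$. There are $j$ choices of slot and $(j-1)!$ pairings, so these terms sum to $A_j$.
\item Every other term is a connected network of at least two tensors $A_m/m!$. A slot containing $\xi$ only turns a leg of its partner into a free leg. Each vertex has the free leg of its own slot, so Lemma~\ref{lem:network} applies.
\end{itemize}
The cumulants of $z$ of orders $2,\dots,q$ are therefore $(I,0,\dots,0)+A+\mathcal N(A)$. The map $\mathcal N$ is polynomial, and $\fl{\mathcal N(A)}\le C_q\fl A^2$ when $\fl A\le1$, with $C_q$ independent of $n$.

If $2\epsilon_0\le1$ and $4C_q\epsilon_0\le1$, then $A\mapsto(F_2,\dots,F_q)-\mathcal N(A)$ maps the ball $\fl A\le2\epsilon_0$ into itself. Brouwer's theorem gives a fixed point. For this $A$, the moment series of $z$ is $\exp(\frac12|t|^2+F)$ through degree $q$, which proves (a).

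For (b), the Leibniz rule gives $\fro{FF'}\le2^q\fro F\fro{F'}$. So $\fl{\log(1+F)}\le\fro{\log(1+F)}\le2\fro F$ when $\fro F\le2^{-q-1}$. Apply (a) to $\log(1+F)$, after decreasing $\epsilon_0$.
\end{proof}

\end{document}
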